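\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\msk}{\mathsf{K}}
\newcommand{\msc}{\mathsf{C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\boule}{\operatorname{B}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tg}{\tilde g}
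\newcommand{\bigO}{\mathcal{O}}

\title{Sequential Bayesian prediction in log-concave models\\
from logarithmically many stored observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Bayesian prediction has logarithmic regret, but it keeps every
observation. Stochastic sub-gradient methods keep none, but their regret is of
order $\sqrt T$ after $T$ rounds. We show that for convex Lipschitz negative
log-likelihoods on a bounded convex set, one can nearly have the advantages of
both. Our algorithm linearizes each log-likelihood and keeps the remainder with
a small probability. With Lipschitz constant $M$ and a domain of radius $R$ in
$\rset^d$, it stores $\bigO(d\log(2+MRT))$ observations, and its expected regret
on any fixed data sequence is $\bigO(d\log T\,\log(2+MRT))$. No smoothness,
strong convexity or stochastic model for the data is needed. The time per round
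is polynomial in $d$ and in the logarithms of the other parameters. For
exp-concave losses, the expected regret improves to the optimal order
$d\log T$, with no bound on the gradients. We also give logistic models in which
every predictor with $Q$ bits of memory loses a factor of order
$\log T/\log(2Q)$ to exact Bayesian prediction.
\end{abstract}

\section{Introduction}

Consider a statistical model with parameter $x$ in a convex set
$\msk\subset\rset^d$ and a log-concave prior $\pi_0$. Observations
$y_1,\ldots,y_T$ arrive one at a time, and their negative log-likelihoods
$f_t(x)=-\log p_t(y_t|x)$ are convex but possibly not differentiable. Examples
are logistic, probit and quantile regression. The posterior distributions
\begin{equation*}
  \pi_t(\rmd x)\propto \exp\Big(-\sum_{i=1}^t f_i(x)\Big)\,\pi_0(\rmd x)
\end{equation*}
form a sequence of log-concave targets. A main reason for sampling from them is
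to predict the next observation. A forecaster who holds a distribution $\rho_t$
on $\msk$ before seeing $y_t$ suffers the loss
\begin{equation}\label{eq:loss}
  \ell_t=-\log\int_{\msk}\rme^{-f_t(x)}\,\rmd\rho_t(x)\,,
\end{equation}
and the regret is $\sum_t\ell_t-\inf_{x\in\msk}\sum_tf_t(x)$. If the losses are
$M$-Lipschitz, $\msk\subset\boule(0,R)$ and $\pi_0$ is uniform, the choice
$\rho_t=\pi_{t-1}$ has regret $\bigO(d\log(2+MRT))$ on every sequence; see
\cite{cover,kakade,foster} for bounds of this type. The drawback is that one
evaluation of the density of $\pi_t$ takes a pass over all past data.

Stochastic Gradient Langevin Dynamics \cite{welling} was designed to avoid such
passes. Durmus, Majewski and Miasojedow \cite{dmm} interpreted it as a first
order method for the free energy and extended it to non-smooth convex
potentials. Their sub-gradient algorithm sees each observation only through an
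affine function, and it converges at the square root rate of non-smooth
stochastic optimization. The corresponding sequential method, online
sub-gradient descent, has regret $\bigO(MR\sqrt T)$ \cite{zinkevich}. This paper
asks whether, for the same non-smooth convex models, logarithmic regret can be
kept when the memory and the time per observation are essentially independent
of the amount of data.

Earlier work gives answers under additional assumptions. Narayanan and Rakhlin
\cite{narayanan} track slowly varying log-concave measures with few steps of a
random walk, but a step evaluates the whole potential. Lee, Mangoubi and Vishnoi
\cite{lmv} sample from $\pi_t$ with polylogarithmically many gradient
evaluations in $T$ per round, if the losses are smooth and the posteriors
concentrate. Tracking bounds for Langevin dynamics are given in \cite{xin}, and
Ohn \cite{ohn} obtains logarithmic regret for approximate posteriors, including
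a Langevin scheme, in particular models. Another approach replaces the losses by
quadratic functions \cite{hak,hoeven}. This costs a factor that depends on the
size of the gradients. For logistic regression, the best such bounds that we
know are linear in $R$ \cite{jgr,akz}, whereas the Bayesian bound is logarithmic
(Table~\ref{tab:logistic}). For portfolio selection, the optimal regret
$d\log T$ is attained by algorithms whose time per round is polynomial in $T$
\cite{kalai,jog}, and the algorithm of \cite{zak} avoids this dependence at the
price of a regret $d^2\log^2T$ (Table~\ref{tab:portfolio}).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Regret & Time per round & Observations kept\\
\hline
\cite{zinkevich} & $R\sqrt T$ & $d$ & $0$\\
\hline
\cite{foster} & $d\log(RT)$ & $\poly(d,R,T)$ & $T$\\
\hline
\cite{jgr} & $dR\log(RT)$ & $\poly(d,\log T)$ & $0$\\
\hline
This paper & $d\log T\,\log(RT)$ & $\poly(d,\log(RT))$ & $d\log(RT)$\\
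\hline
\end{tabular}
\caption{Logistic regression with covariates of norm at most $1$ and parameters
of norm at most $R$, where $R\geq1$ (up to constants). Our regret bound is in
expectation.}
\label{tab:logistic}
\end{table}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Regret & Time per round & Observations kept\\
\hline
\cite{cover,kalai} & $d\log T$ & $\poly(d,T)$ & $T$\\
\hline
\cite{jog} & $d\log(T+d)$ & $d^2(T+d)$, up to logarithms & $T$\\
\hline
\cite{zak} & $d^2\log^2T$ & $\poly(d)$ & $0$\\
\hline
This paper & $d\log T$ & $\poly(d,\log T)$ & $d\log T$\\
\hline
\end{tabular}
\caption{Portfolio selection with $d$ assets (up to constants). Our regret bound
is in expectation.}
\label{tab:portfolio}
\end{table}

We give an answer which covers all convex Lipschitz losses on a bounded domain.
Our algorithm always adds a tangent plane of $f_t$ to its potential. It adds the
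nonlinear remainder, reweighted, only with a small probability. The main step of
the analysis shows that a suitable prediction \emph{gains} a fixed amount, on
average, for each observation that is stored. When the memory is full, the
accumulated gain therefore pays for erasing it and starting again from the
prior.

Several ingredients have precedents. Subtracting a linearization before
subsampling is the control variate method \cite{baker}. Keeping data points with
adaptive probabilities is the principle of coresets \cite{huggins}, of online
row sampling \cite{cohen} and of sketched online Newton methods
\cite{calandriello}. Restarts paid for by negative regret appear in
\cite{bel,luo,zak}. Our contracted prediction measure plays a role similar to
the Gaussian core of \cite{bel}. What is new here is the one-step inequality
(Proposition~\ref{prop:one-step}) which makes these ingredients work together
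for general convex losses.

Our contributions are as follows. All the regret bounds are in expectation, for
a data sequence fixed in advance.
\begin{itemize}
\item For convex Lipschitz losses on a bounded convex set, $\bigO(D)$ stored
observations suffice to compete with every distribution within Kullback-Leibler
divergence $D\geq1$ of the prior, with regret $\bigO(D\log T)$
(Theorem~\ref{thm:main}). The dimension, the Lipschitz constant and the diameter
do not appear. This uses the recent dimension-free bound on the Poincar\'e
constant of isotropic log-concave measures \cite{bk}.
\item For exp-concave losses, the factor $\log T$ disappears and the prediction
is a single point (Theorem~\ref{thm:expconcave}). For binary regression, the
prediction has a closed form (Theorem~\ref{thm:binary}). These two results do
not use \cite{bk}.
\item With a uniform prior and oracle access to $\msk$, these algorithms run in
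polylogarithmic time in $T$ per round (Proposition~\ref{prop:implementation}).
\item With $Q$ bits of memory, the worst-case regret in a family of logistic
models is at least of order $d\log^2T/\log(2Q)$, for $d\leq\sqrt T$ and
$Q\leq T^{1/8}$ (Theorem~\ref{thm:lower}). On this family our upper bound is
sharp up to a factor $\bigO(\log(d\log T))$.
\end{itemize}

Section~\ref{sec:interpretation} recalls the variational form of Bayesian
updating and defines the algorithm. Section~\ref{sec:main} contains the main
theorem and its proof. Section~\ref{sec:extensions} treats exp-concave losses,
binary regression, the implementation and the lower bound. The facts on
log-concave measures that we use are collected in Appendix~\ref{sec:facts}.

\subsection*{Notations and conventions}
The integral of $f$ with respect to $\mu$ is written $\mu(f)$, and
$\KL(\nu|\mu)$ is the Kullback-Leibler divergence. For a log-concave probability
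measure $\mu$ with a density on $\rset^d$, let $m_\mu$ be its mean and
$\Sigma_\mu$ its covariance matrix, and set
\begin{equation*}
  \norm{x}_\mu=\norm{\Sigma_\mu^{-1/2}x}\,,\qquad
  \sigma_\mu(v)=\norm{\Sigma_\mu^{1/2}v}\,.
\end{equation*}
These two norms are dual, and $\sigma_\mu(v)$ is the standard deviation of
$\ps{v}{\cdot}$ under $\mu$. For any probability measure $\mu$ and bounded
measurable $g$, define
\begin{equation*}
  \Lambda_\mu(g)=-\log\mu(\rme^{-g})\,.
\end{equation*}
By Jensen's inequality,
\begin{equation}\label{eq:monotone}
  \eta\mapsto\eta\,\Lambda_\mu(g/\eta)\quad\text{is non-decreasing on }(0,+\infty)\,.
\end{equation}
Sub-gradients are always chosen measurably. The horizon $T\geq2$ is known to the
algorithm. The letters $c$ and $C$ denote positive universal constants.

\section{Bayesian updating as an optimization algorithm}
\label{sec:interpretation}

We work under the following condition.

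\begin{assumption}\label{ass:convex}
The set $\msk\subset\rset^d$ is non-empty, open, bounded and convex, and $\pi_0$
is a probability measure with a positive log-concave density on $\msk$. The
functions $f_1,\ldots,f_T:\msk\to\rset$ are convex and Lipschitz, and they are
fixed in advance.
\end{assumption}

In Sections~\ref{sec:interpretation} and~\ref{sec:main}, up to
Theorem~\ref{thm:main}, boundedness and the Lipschitz property only serve to
make all expectations finite.

The losses of the exact Bayesian forecaster telescope. By the Gibbs variational
principle,
\begin{equation}\label{eq:free-energy}
  \sum_{t=1}^T\Lambda_{\pi_{t-1}}(f_t)
  =\Lambda_{\pi_0}\Big(\sum_{t=1}^Tf_t\Big)
  =\min_\nu\Big\{\sum_{t=1}^T\nu(f_t)+\KL(\nu|\pi_0)\Big\}\,.
\end{equation}
The functional on the right is, up to a constant, the free energy studied in
\cite{dmm}. It is linear in the losses. We may therefore replace each loss by a
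random convex function with the same mean, and we choose one which is affine
most of the time.

Fix a learning rate $\eta>0$ and a threshold $\beta\in(0,1]$. At round $t$, the
algorithm holds a log-concave measure $\mu_t$ on $\msk$ and picks a point $z_t$
near its mean. After seeing $f_t$, it sets $g_t=\eta f_t$, takes
$v_t\in\partial g_t(z_t)$, and defines
\begin{equation}\label{eq:ABS}
  A_t(x)=\ps{v_t}{x-z_t}\,,\qquad B_t=g_t-g_t(z_t)-A_t\,,\qquad S_t=B_t+A_t^2\,.
\end{equation}
Both $B_t$ and $S_t$ are convex, non-negative and zero at $z_t$. The algorithm
then picks an upper quantile $b_t\geq0$ of $S_t$ under $\mu_t$, draws a
Bernoulli variable $\xi_t$ with parameter $p_t$, and forms $\tg_t$, where
\begin{equation}\label{eq:surrogate}
  p_t=\min(1,b_t/\beta)\,,\qquad
  \tg_t=g_t(z_t)+A_t+(\xi_t/p_t)B_t\,,
\end{equation}
with the convention $0/0=0$. We call the resulting method Thinned Bayes; see
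Algorithm~\ref{algo}.

\begin{algorithm}[H]
\KwData{prior $\pi_0$, parameters $\eta,\beta$, capacity
$N\in\{1,2,\ldots\}\cup\{+\infty\}$}
\KwResult{$(\mu_t,z_t)_{t\leq T}$}
Set $\mu_1=\pi_0$\;
\For{$t=1,\ldots,T$}{
  Pick $z_t$ and issue a prediction based on $(\mu_t,z_t)$\;
  Observe $f_t$, pick $b_t$, draw $\xi_t$ and define $\tg_t$ by \eqref{eq:surrogate}\;
  Set $\mu_{t+1}\propto\rme^{-\tg_t}\mu_t$, storing $f_t$ if $\xi_t=1$\;
  If $N$ losses are stored, erase them and set $\mu_{t+1}=\pi_0$\;
}
\caption{Thinned Bayes}
\label{algo}
\end{algorithm}

Up to a constant, $-\log(\rmd\mu_t/\rmd\pi_0)$ is a linear function plus a
non-negative combination of fewer than $N$ losses. In particular, $\mu_t$ is
log-concave. Let $\mathcal F_{t-1}$ be the $\sigma$-field generated by the first
$t-1$ rounds. We need only the following properties of $z_t$ and $b_t$.

\begin{assumption}[$\epsilon$]\label{ass:estimates}
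We have $\epsilon\leq1/8$, and for all $t$, almost surely,
\begin{enumerate}[label=(\roman*)]
\item $\norm{z_t-m_{\mu_t}}_{\mu_t}\leq\epsilon$ and
$\norm{\PE[z_t|\mathcal F_{t-1}]-m_{\mu_t}}_{\mu_t}\leq1/(2T)$;
\item $\mu_t(S_t\leq b_t)\geq9/10$ and $\mu_t(S_t\geq b_t)\geq1/20$.
\end{enumerate}
\end{assumption}

The exact mean and the exact quantile of order $9/10$ satisfy this condition.
Section~\ref{sec:implementation} shows that Monte Carlo estimates can be used
instead. Denote by $J=\sum_{t=1}^T\xi_t$ the total number of losses ever stored.
The identity \eqref{eq:free-energy} takes the following form.

\begin{lemma}\label{lem:telescope}
Assume \Aref{ass:convex}. For every probability measure $\nu$ on $\msk$,
\begin{equation*}
  \PE\Big[\sum_{t=1}^T\Lambda_{\mu_t}(\tg_t)\Big]
  \leq\eta\sum_{t=1}^T\nu(f_t)+\KL(\nu|\pi_0)\,\big(1+\PE[J]/N\big)\,.
\end{equation*}
\end{lemma}
\begin{proof}
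The restarts split $\{1,\ldots,T\}$ into at most $1+J/N$ intervals. On each
interval $I$, \eqref{eq:free-energy} applied to the functions $\tg_t$ gives
\begin{equation*}
\sum_{t\in I}\Lambda_{\mu_t}(\tg_t)\leq\sum_{t\in I}\nu(\tg_t)+\KL(\nu|\pi_0)\,.
\end{equation*}
The conditional mean of $\xi_t/p_t$ is at most $1$ and $B_t\geq0$. Hence
$\PE[\nu(\tg_t)]\leq\nu(g_t)$. Summing over the intervals and taking
expectations gives the result.
\end{proof}

\section{Main results for general convex losses}
\label{sec:main}

It remains to find a prediction whose loss is smaller than
$\Lambda_{\mu_t}(\tg_t)/\eta$ on average. Predicting with $\mu_t$ itself is not
suitable. Indeed, $B_t$ may be large on a set of small probability, which the
quantile $b_t$ ignores, and the resulting losses would add up over $T$ rounds.
We contract $\mu_t$ towards $z_t$ instead. Let $\kappa_t$ be the law of
\begin{equation}\label{eq:core}
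  z_t+\frac{\lambda}{k}\sum_{i=1}^k(X_i-z_t)\,,
\end{equation}
where $X_1,\ldots,X_k$ are independent with law $\mu_t$ and $z_t$ is held fixed.
Our prediction is
\begin{equation}\label{eq:prediction}
  \rho_t=(1-2\rme^{-k})\,\kappa_t+\rme^{-k}\,\delta_{z_t}+\rme^{-k}\,\mu_t\,.
\end{equation}

The parameters are defined from the constants $C_0\geq1$ and $\psi\geq1$ of
Appendix~\ref{sec:facts}. Set $c_1=\rme^{-C_0-1}/320$, $C_1=C_0+160$ and
\begin{equation}\label{eq:parameters}
\begin{gathered}
  \lambda=\frac{c_1}{256\psi}\,,\qquad s=\frac{400C_1}{\lambda}\,,\qquad
  \beta=\frac1{80C_0s^2}\,,\qquad\tau=\Big(\frac{\beta}{10250}\Big)^2\,,\\
  \epsilon=\tau/4\,,\qquad k=\lceil\log T\rceil+2\,,\qquad\eta=\tau/(2k)\,.
\end{gathered}
\end{equation}
The constant $\tau$ is a universal multiple of $\psi^{-4}$. By \cite{bk}, $\psi$
can be taken universal, and we do so. The earlier bound
$\psi\leq C\sqrt{\log(2d)}$ of Klartag \cite{klartag} would multiply the regret
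and the memory in this section by $\bigO(\log^2(2d))$.

\begin{proposition}\label{prop:one-step}
Assume \Aref{ass:convex} and \Aref{ass:estimates}$(\epsilon)$, with the
parameters \eqref{eq:parameters}. For all $t$, the loss \eqref{eq:loss} of the
prediction \eqref{eq:prediction} satisfies
\begin{equation*}
  \eta\,\PE[\ell_t]\leq\PE[\Lambda_{\mu_t}(\tg_t)]-(\tau/4)\,\PE[\xi_t]+1/T\,.
\end{equation*}
\end{proposition}

The proof rests on four lemmas, which all assume \Aref{ass:convex} and
\Aref{ass:estimates}$(\epsilon)$. They concern a single round, so we drop the
index $t$. We write
\begin{equation*}
m=m_\mu\,,\qquad \sigma=\sigma_\mu(v)\,,\qquad A_0=A-A(m)\,,
\end{equation*}
and $\PE_\xi$ is the expectation over $\xi$ alone. Since $|A(m)|\leq\sigma/8$,
\begin{equation}\label{eq:second-moment}
  \mu(A^2)\leq2\sigma^2\,.
\end{equation}
Fix $v_0\in\partial g(m)$. Let $w=v_0$ if $\sigma_\mu(v_0)\leq1$, and $w=0$
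otherwise. The vector $w$ is determined by the previous rounds. Therefore
$\Delta=\ps{w}{z-m}$ satisfies
\begin{equation}\label{eq:Delta}
  |\Delta|\leq\epsilon\,,\qquad|\PE[\Delta]|\leq1/(2T)\,.
\end{equation}

\begin{lemma}\label{lem:geometry}
The following holds.
\begin{enumerate}[label=\alph*)]
\item A convex set $\msc$ with $\mu(\msc)\geq9/10$ contains every $x$ with
$\norm{x-m}_\mu\leq1/4$, and hence every $x$ with $\norm{x-z}_\mu\leq1/8$.
\item $\sigma^2\leq5b$.
\item If $b\leq1/100$, then $-A(m)\leq\Delta+4b\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) If $x\notin\msc$, there is $u$ with $\sigma_\mu(u)=1$ such that
$\ps{u}{y}\leq\ps{u}{x}$ for all $y\in\msc$. If moreover $\norm{x-m}_\mu\leq1/4$,
then $\msc$ is disjoint from $\{y:\ps{u}{y-m}>1/4\}$. By \ref{fact:1d}, this set
has measure at least $1/\rme-1/4>1/10$, which is a contradiction.

b) We may assume $\sigma>0$. By \ref{fact:1d}, the density of $A$ under $\mu$ is
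at most $1/\sigma$. Thus $9/10\leq\mu(|A|\leq\sqrt b)\leq2\sqrt b/\sigma$.

c) We have $B(x)\geq B(m)+\ps{v_0-v}{x-m}\geq\ps{v_0-v}{x-m}$. By a), applied to
$\{S\leq b\}$, we have $B(x)\leq b$ whenever $\norm{x-m}_\mu\leq1/4$. Hence
$\sigma_\mu(v_0-v)\leq4b$. With b), this gives
$\sigma_\mu(v_0)\leq\sqrt{5b}+4b\leq1$, so that $w=v_0$. Finally,
$-A(m)=\ps{v}{z-m}\leq\Delta+4b\epsilon$.
\end{proof}

The next lemma shows that storing the remainder increases $\Lambda_\mu(\tg)$ by
a fixed amount, up to a term of the order of the variance of $A$.

\begin{lemma}\label{lem:update}
For any $\beta\in(0,1]$, if $\sigma^2\leq1/80$, then
\begin{equation*}
  \PE_\xi[\Lambda_\mu(\tg)]\geq g(z)+A(m)+c_1\beta p-C_1\sigma^2\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $Z=\mu(\rme^{-A_0})$. By \eqref{eq:laplace}, $\log Z\leq C_0\sigma^2\leq C_0$.
Since $B\geq0$,
\begin{equation}\label{eq:update-basic}
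  \Lambda_\mu(\tg)-g(z)-A(m)=-\log\mu\big(\rme^{-A_0-(\xi/p)B}\big)
  \geq-\log Z\geq-C_0\sigma^2\,.
\end{equation}
This settles the case $p=0$, so let $p>0$. As $\mu(S\geq b)\geq1/20$, one of the
events $\{A^2\geq b/2\}$ and $\{B\geq b/2\}$ has probability at least $1/40$.

In the first case, \eqref{eq:second-moment} gives
$\beta p\leq b\leq160\sigma^2$. The claim then follows from
\eqref{eq:update-basic}, because $c_1\leq1$ and $C_1=C_0+160$.

In the second case, Chebyshev's inequality gives $\mu(A_0>1)\leq1/80$. So the
event $\{B\geq b/2,\,A_0\leq1\}$ has probability at least $1/80$. On this event
$B/p\geq\beta/2$, and thus $1-\rme^{-B/p}\geq\beta/4$. It follows that
\begin{equation*}
  \mu(\rme^{-A_0-B/p})\leq Z-\frac{\beta}{320\,\rme}\leq Z(1-c_1\beta)\,.
\end{equation*}
Hence the lower bound \eqref{eq:update-basic} improves by $c_1\beta$ when
$\xi=1$, which has probability $p$.
\end{proof}

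We turn to the prediction. When $b$ is small, the measure $\kappa$ recovers the
variance term and pays only a small fraction of $b$.

\begin{lemma}\label{lem:small}
With the parameters \eqref{eq:parameters}, if $b<\beta$, then
\begin{equation*}
  \eta\ell\leq g(z)+\lambda A(m)+c_1b/4-C_1\sigma^2+1/(2T)\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\msc=\{x\in\msk:S(x)\leq b\}$, and let
$\phi(x)=\inf\{r>0:z+(x-z)/r\in\msc\}$ be its gauge centered at $z$. By
Lemma~\ref{lem:geometry}-a), $\phi$ is convex and $8$-Lipschitz for
$\norm{\cdot}_\mu$. It has a median at most $1$. So \ref{fact:kls} gives
\begin{equation*}
\mu(\rme^{\phi/(8\psi)})\leq2\rme^{1/8}\leq\rme\,.
\end{equation*}
By Lemma~\ref{lem:geometry}-b), $s^2\sigma^2\leq5\beta s^2=1/(16C_0)$. Consider
the probability measure $\mu'\propto\rme^{-sA_0}\mu$. Using
$\mu(\rme^{-sA_0})\geq1$, the Cauchy-Schwarz inequality and \eqref{eq:laplace},
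we get
\begin{equation*}
  \mu'(\rme^{\phi/(16\psi)})\leq\mu(\rme^{-2sA_0})^{1/2}\,\rme^{1/2}
  \leq\rme^{2C_0s^2\sigma^2+1/2}\leq\rme\,.
\end{equation*}
By Markov's inequality, the event
$\mathsf G=\{k^{-1}\sum_{i=1}^k\phi(X_i)\leq32\psi\}$ then satisfies
$(\mu')^{\otimes k}(\mathsf G)\geq1-\rme^{-k}$.

Let $Y$ be the point \eqref{eq:core}. On $\mathsf G$ we have
$\phi(Y)\leq32\psi\lambda<c_1/4$. Thus $Y=z+(c_1/4)(x-z)$ for some $x\in\msc$,
and $B(Y)\leq c_1b/4$ by convexity. Set $\eta_1=\lambda/(sk)$, so that
\begin{equation*}
A(Y)=\lambda A(m)+\eta_1s\sum_{i=1}^kA_0(X_i)\,.
\end{equation*}
Restricting the integral to $\mathsf G$ yields
\begin{equation*}
  \kappa(\rme^{-g/\eta_1})\geq
  \exp\big(-\{g(z)+\lambda A(m)+c_1b/4\}/\eta_1\big)\;
  \mu(\rme^{-sA_0})^k\;(\mu')^{\otimes k}(\mathsf G)\,.
\end{equation*}
By \eqref{eq:laplace},
$\eta_1k\log\mu(\rme^{-sA_0})\geq\lambda s\sigma^2/400=C_1\sigma^2$. Therefore
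\begin{equation*}
  \eta_1\Lambda_\kappa(g/\eta_1)\leq g(z)+\lambda A(m)+c_1b/4-C_1\sigma^2
  +2\eta_1\rme^{-k}\,.
\end{equation*}
We have $\eta\leq\eta_1$, since $\tau\leq s^{-2}\leq\lambda/s$. By
\eqref{eq:monotone} and \eqref{eq:prediction},
\begin{equation*}
\eta\ell\leq\eta\Lambda_\kappa(g/\eta)+4\eta\rme^{-k}
\leq\eta_1\Lambda_\kappa(g/\eta_1)+4\eta_1\rme^{-k}\,.
\end{equation*}
The result follows from $6\eta_1\rme^{-k}\leq1/(2T)$.
\end{proof}

When $b$ is large, the gain comes from one of the two other components of
\eqref{eq:prediction}.

\begin{lemma}\label{lem:large}
With the parameters \eqref{eq:parameters}, if $b\geq\beta$, then
\begin{equation*}
\min\{g(z),\,\Lambda_\mu(2g)/2\}\leq\Lambda_\mu(g)-\tau\,.
\end{equation*}
\end{lemma}
\begin{proof}
Adding a constant to $g$, we may assume that $\mu(\rme^{-g})=1$. Suppose that
$g(z)>-\tau$ and $\Lambda_\mu(2g)>-2\tau$. Then the variance of $\rme^{-g}$ is at
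most $\rme^{2\tau}-1\leq4\tau$. By Chebyshev's inequality, with probability at
least $0.99$ we have $\rme^{-g}\geq1-20\sqrt\tau$, and so $g\leq40\sqrt\tau$.
Setting $r=41\sqrt\tau=\beta/250$, we obtain
\begin{equation*}
  \mu(A+B\leq r)\geq0.99\,.
\end{equation*}
Since $B\geq0$, Lemma~\ref{lem:geometry}-a) applies to the convex set
$\{A\leq r\}$ and gives $\sigma\leq8r$. By \eqref{eq:second-moment},
$\mu(|A|>120r)\leq128/120^2<0.01$. Hence, with probability at least $0.98$,
\begin{equation*}
  S=(A+B)-A+A^2\leq r+120r+(120r)^2\leq241r<\beta\leq b\,.
\end{equation*}
This contradicts $\mu(S\geq b)\geq1/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one-step}]
We show that almost surely
\begin{equation}\label{eq:pathwise}
  \eta\ell\leq\PE_\xi[\Lambda_\mu(\tg)]-(\tau/4)\,p+(1-\lambda)\Delta+1/(2T)\,.
\end{equation}
The proposition then follows by taking expectations and using \eqref{eq:Delta}.

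Suppose first that $b<\beta$. Then $\beta p=b$ and $\sigma^2\leq5\beta\leq1/80$.
Lemmas~\ref{lem:update} and~\ref{lem:small} give
\begin{equation*}
  \eta\ell-\PE_\xi[\Lambda_\mu(\tg)]\leq-(1-\lambda)A(m)-(3/4)c_1b+1/(2T)\,.
\end{equation*}
By Lemma~\ref{lem:geometry}-c) and $\epsilon\leq c_1/16$, the right hand side is
at most $(1-\lambda)\Delta-c_1\beta p/2+1/(2T)$. Since
$\tau\leq\beta^2\leq c_1\beta$, this proves \eqref{eq:pathwise}.

Suppose now that $b\geq\beta$. Then $p=1$ and $\tg=g$. By \eqref{eq:prediction},
\eqref{eq:monotone} with $\eta\leq1/2$, and Lemma~\ref{lem:large},
\begin{equation}\label{eq:large-case}
  \eta\ell\leq\eta k+\min\{g(z),\,\eta\Lambda_\mu(g/\eta)\}
  \leq\Lambda_\mu(g)-\tau/2\,.
\end{equation}
As $|\Delta|\leq\tau/4$, \eqref{eq:pathwise} holds in this case too.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \Aref{ass:convex} and \Aref{ass:estimates}$(\epsilon)$, with the
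parameters \eqref{eq:parameters} and the prediction \eqref{eq:prediction}. For
every probability measure $\nu$ with $\KL(\nu|\pi_0)<+\infty$,
\begin{equation}\label{eq:main}
  \PE\Big[\sum_{t=1}^T\ell_t\Big]-\sum_{t=1}^T\nu(f_t)
  \leq\frac{2k}{\tau}\Big\{\KL(\nu|\pi_0)+1
  -\Big(\frac\tau4-\frac{\KL(\nu|\pi_0)}{N}\Big)\PE[J]\Big\}\,.
\end{equation}
In particular, let $D\geq1$ and $N=\lceil4D/\tau\rceil$. Then the algorithm never
stores more than $CD$ losses, and for all $\nu$ with $\KL(\nu|\pi_0)\leq D$,
\begin{equation*}
  \PE\Big[\sum_{t=1}^T\ell_t\Big]
  \leq\sum_{t=1}^T\nu(f_t)+C\,\{\KL(\nu|\pi_0)+1\}\log T\,.
\end{equation*}
\end{theorem}
\begin{proof}
Sum the inequality of Proposition~\ref{prop:one-step} over $t$, apply
Lemma~\ref{lem:telescope}, and divide by $\eta=\tau/(2k)$.
\end{proof}

This is the guarantee \eqref{eq:free-energy} of exact Bayesian prediction, with
the divergence term multiplied by $C\log T$. It gives the following bound
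against the best parameter.

\begin{corollary}\label{cor:parametric}
In the setting of Theorem~\ref{thm:main}, let $\pi_0$ be uniform on
$\msk\subset\boule(0,R)$, let the losses be $M$-Lipschitz, and take
$D=2d\log(2+MRT)$. Then at most $Cd\log(2+MRT)$ losses are stored at any time,
and
\begin{equation*}
  \PE\Big[\sum_{t=1}^T\ell_t\Big]-\inf_{x\in\msk}\sum_{t=1}^Tf_t(x)
  \leq Cd\,\log T\,\log(2+MRT)\,.
\end{equation*}
\end{corollary}
\begin{proof}
Let $x\in\msk$ and $\theta=1/(2+MRT)$. The uniform distribution $\nu$ on
$(1-\theta)x+\theta\msk$ satisfies $\KL(\nu|\pi_0)=d\log(1/\theta)\leq D$ and
$\nu(f_t)\leq f_t(x)+2/T$.
\end{proof}

The negative term in \eqref{eq:main} also has a statistical meaning. If the data
come from the model, no restart is needed, and the number of stored observations
is controlled by the information that the data carry about the parameter.

\begin{corollary}\label{cor:information}
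Let $X\sim\pi_0$, and let $y_t$ have conditional density
$p_t(\cdot|X,y_1,\ldots,y_{t-1})$. Assume that these variables are independent of
the internal randomness of the algorithm. Assume also that the negative
log-likelihoods have a deterministic Lipschitz constant, and that the hypotheses
of Theorem~\ref{thm:main} hold given the data. If $N=+\infty$, then
\begin{equation*}
\PE[J]\leq(4/\tau)\,\{I(X;y_1,\ldots,y_T)+1\}\,,
\end{equation*}
where $I$ denotes the mutual information.
\end{corollary}
\begin{proof}
Condition on the data, apply \eqref{eq:main} with $\nu=\pi_T$, and take
expectations. The mean of $\KL(\pi_T|\pi_0)$ is the mutual information. The left
hand side becomes $\sum_t\PE[\ell_t-f_t(X)]$. Each term is non-negative, because
it is the mean Kullback-Leibler divergence between the conditional law of $y_t$
and the predicted one.
\end{proof}

\section{Extensions}
\label{sec:extensions}

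\subsection{Exp-concave losses}

Suppose now that each $\rme^{-f_t}$ is concave. The main example is portfolio
selection, where $f_t(x)=-\log\ps{r_t}{x}$ on the simplex and $r_t$ is a vector
of returns. In this case the remainder $B_t$ is always large enough to pay for
the variance term in Lemma~\ref{lem:update}. We can then predict with the single
point $z_t$ and use a constant learning rate.

\begin{theorem}\label{thm:expconcave}
Let $\eta=\beta=c_1/(400C_1)$ and $\epsilon=c_1\beta/16$. Assume
\Aref{ass:convex} and \Aref{ass:estimates}$(\epsilon)$, and that each
$\rme^{-f_t}$ is concave. Let $D\geq1$ and $N=\lceil2D/(c_1\beta)\rceil$. Then for
all $\nu$ with $\KL(\nu|\pi_0)\leq D$,
\begin{equation*}
  \PE\Big[\sum_{t=1}^Tf_t(z_t)\Big]
  \leq\sum_{t=1}^T\nu(f_t)+\{\KL(\nu|\pi_0)+1\}/\eta\,.
\end{equation*}
\end{theorem}
\begin{proof}
Fix a round and let $h=1-A/\eta$. The concavity of $\rme^{-f}$ gives
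$h\geq\rme^{-f+f(z)}>0$ on $\msk$. Therefore
\begin{equation*}
B\geq\eta\,(h-1-\log h)\,.
\end{equation*}
Since $h(z)=1$ and $h>0$ on $\msk$, Lemma~\ref{lem:geometry}-a) shows that the
standard deviation $\sigma/\eta$ of $h$ is at most $8$.

Suppose that $\sigma>0$ and put $u=\sigma/(4\eta)\leq2$. By \ref{fact:1d},
$\mu(|h-1|<u)\leq1/2$. So there is a point at which $S\leq b$ and $|h-1|\geq u$.
At this point, $h-1-\log h\geq u^2/(2+2u)\geq u^2/6$. This gives
$\sigma^2\leq96\eta b$, which is also true if $\sigma=0$. Together with
$\sigma^2\leq64\eta^2=64\eta\beta$, we obtain
\begin{equation*}
  C_1\sigma^2\leq96C_1\eta\min(b,\beta)\leq c_1\beta p/4\,.
\end{equation*}
In particular $\sigma^2\leq1/80$, and Lemma~\ref{lem:update} yields
\begin{equation*}
g(z)\leq\PE_\xi[\Lambda_\mu(\tg)]-A(m)-(3/4)c_1\beta p\,.
\end{equation*}
We claim that $-A(m)\leq\Delta+c_1\beta p/4$. If $b<\beta$, this follows from
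Lemma~\ref{lem:geometry}-c). If $b\geq\beta$, it follows from $p=1$ and
$-A(m)\leq\sigma\epsilon\leq\Delta+2\epsilon$. Taking expectations and using
\eqref{eq:Delta}, we get
\begin{equation*}
  \eta\,\PE[f_t(z_t)]\leq\PE[\Lambda_{\mu_t}(\tg_t)]-(c_1\beta/2)\,\PE[\xi_t]+1/T\,.
\end{equation*}
Summing over $t$ and applying Lemma~\ref{lem:telescope} completes the proof.
\end{proof}

The Lipschitz condition can now be dropped.

\begin{corollary}\label{cor:expconcave}
Let $\msk_0$ be an open convex set with
$\boule(0,r)\subset\msk_0\subset\boule(0,R)$. Let $f_1,\ldots,f_T:\msk_0\to\rset$
be fixed functions such that each $\rme^{-f_t}$ is concave. Run the algorithm of
Theorem~\ref{thm:expconcave} on $\msk=(1-1/T)\msk_0$, with the uniform prior and
$D=2d\log T$. Then at most $Cd\log T$ losses are stored at any time, and
\begin{equation*}
  \PE\Big[\sum_{t=1}^Tf_t(z_t)\Big]-\inf_{x\in\msk_0}\sum_{t=1}^Tf_t(x)
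  \leq Cd\log T\,.
\end{equation*}
\end{corollary}
\begin{proof}
For $x\in\msk$ and $u\in\partial f_t(x)$, concavity gives $\ps{u}{y-x}<1$ for all
$y\in\msk_0$. As $\boule(x,r/T)\subset\msk_0$, the function $f_t$ is
$(T/r)$-Lipschitz on $\msk$, and \Aref{ass:convex} holds.

Given $x\in\msk_0$, let $\nu$ be uniform on $(1-1/T)^2x+\msk/T\subset\msk$. Then
$\KL(\nu|\pi_0)=d\log T$. Each point of this set is a convex combination of
points of $\msk_0$ which puts weight $(1-1/T)^2$ on $x$. Since $\rme^{-f_t}$ is
concave and positive, $\nu(f_t)\leq f_t(x)-2\log(1-1/T)\leq f_t(x)+4/T$.
\end{proof}

For portfolio selection, the order $d\log T$ is optimal as $T\to+\infty$, even
without computational constraints \cite{ordentlich}.

\subsection{Binary regression}

In general, the predictive density associated with \eqref{eq:prediction} is an
integral. For binary regression it can be replaced by a formula. Suppose that
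$y_t\in\{-1,1\}$ and $p_t(y|x)=P_t(y|\ps{u_t}{x})$. Here the covariate $u_t$ and
the link $P_t$ are revealed before the prediction, and
$-\log P_t(y|\cdot):\rset\to\rset$ is convex for both labels. Pick any $a_t$ in
$[\lambda\sigma_{\mu_t}(u_t)/2,\,\lambda\sigma_{\mu_t}(u_t)]$, and give the label
$y$ the probability
\begin{equation}\label{eq:binary}
  q_t(y)=(1-2\rme^{-k})\,
  \frac{P_t(y|\ps{u_t}{z_t}+a_t)+P_t(y|\ps{u_t}{z_t}-a_t)}{2}+\rme^{-k}\,.
\end{equation}

\begin{theorem}\label{thm:binary}
Assume \Aref{ass:convex} and \Aref{ass:estimates}$(\epsilon)$, with the
parameters obtained by setting $\psi=1$ in \eqref{eq:parameters}. In the binary
model above, the conclusions of Theorem~\ref{thm:main} and
Corollary~\ref{cor:parametric} hold for $\ell_t=-\log q_t(y_t)$.
\end{theorem}
\begin{proof}
It suffices to prove \eqref{eq:pathwise} with $\Delta$ in place of
$(1-\lambda)\Delta$. Only Lemma~\ref{lem:small} used \ref{fact:kls}, so the three
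other lemmas remain available.

If $b\geq\beta$, then \eqref{eq:large-case} holds because $\ell\leq k$ and
$g\geq0$. We conclude as before.

Let $b<\beta$. Set $h=a\,\Sigma_\mu u/\sigma_\mu(u)^2$, or $h=0$ if $u=0$. Then
$\ps{u}{h}=a$ and $\norm{h}_\mu\leq\lambda$. By Lemma~\ref{lem:geometry}-a) and
convexity, $B(z\pm h)\leq8\lambda b\leq c_1b/4$. Since $v$ is a multiple of $u$,
we have $|\ps{v}{h}|\geq\lambda\sigma/2$. Put
$\kappa=(\delta_{z+h}+\delta_{z-h})/2$ and $\eta_1=\lambda/s\geq\eta$. Using
$s\sigma\leq1/4$ and $\log\cosh x\geq x^2/4$ on $[0,1]$, we get
\begin{equation*}
  \eta_1\Lambda_\kappa(g/\eta_1)
  \leq g(z)+c_1b/4-\eta_1\log\cosh(s\sigma/2)
  \leq g(z)+c_1b/4-C_1\sigma^2\,.
\end{equation*}
As $q(y)\geq(1-2\rme^{-k})\kappa(\rme^{-f})$, \eqref{eq:monotone} gives the
inequality of Lemma~\ref{lem:small} without the term $\lambda A(m)$. The rest of
the proof of \eqref{eq:pathwise} is unchanged.
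\end{proof}

\subsection{Implementation by log-concave sampling}
\label{sec:implementation}

The quantities $z_t$, $b_t$ and $a_t$ can be computed from samples of $\mu_t$.
These samples are cheap, because the potential of $\mu_t$ has at most $N$
nonlinear terms. We count exact arithmetic operations on real numbers.

\begin{proposition}\label{prop:implementation}
Assume \Aref{ass:convex} with $M$-Lipschitz losses. Let $\pi_0$ be uniform, and
let $\msk$ be given by a membership oracle, with
$\boule(0,r)\subset\msk\subset\boule(0,R)$. Set $L=\log(2+dT(1+MR)R/r)$ and let
$N<+\infty$. Each of the algorithms of Theorems~\ref{thm:main},
\ref{thm:expconcave} and~\ref{thm:binary} has an implementation with the
following properties.
\begin{enumerate}[label=\alph*)]
\item A round uses one sub-gradient of the new loss, and $\poly(d,N,L)$ loss
evaluations, membership queries and arithmetic operations.
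\item Between rounds, the state consists of at most $N$ observations and
$\bigO((N+d)L)$ further bits.
\item The bound on the expected regret increases by at most $2/\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-implementation}.
\end{proof}

Combining this result with Theorem~\ref{thm:binary} and
Corollary~\ref{cor:expconcave} gives the last rows of Tables~\ref{tab:logistic}
and~\ref{tab:portfolio}. In the setting of Theorem~\ref{thm:main}, the output of
a round is the measure $\rho_t$, described by $(\mu_t,z_t)$. One draw from
$\rho_t$ takes at most $k$ draws from $\mu_t$.

\subsection{A lower bound for predictors with bounded memory}

Corollary~\ref{cor:parametric} has one more logarithm than the bound for exact
Bayesian prediction. We show that most of this loss is due to the memory
constraint. A binary predictor \emph{has $Q$ bits of memory} if it carries only a
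state in $\{0,1\}^Q$ from one round to the next. Its prediction is any function
of the state, the time, the current covariate and link, and a random seed of
unlimited length. Its next state may depend in addition on the label.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $T_0$ with the following property. Let
$T\geq T_0$, let $d\leq\sqrt T$ be even, and let $1\leq Q\leq T^{1/8}$ be an
integer. Let $\msk$ be the product of $d/2$ open unit discs. For every predictor
with $Q$ bits of memory, there are labels $y_t$ and $T$-Lipschitz affine
functions $h_t$ such that, in the model $p_t(y|x)=1/(1+\rme^{-yh_t(x)})$, the
expected regret is at least
\begin{equation*}
  c\,d\,\frac{\log^2T}{\log(2Q)}\,.
\end{equation*}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-lower}.
\end{proof}

On these instances, exact Bayesian prediction has regret $\bigO(d\log T)$. Each
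observation in the construction is described by $\bigO(\log T)$ bits. So
Theorem~\ref{thm:binary} and Proposition~\ref{prop:implementation} give a regret
$\bigO(d\log^2T)$ with $\bigO(d\log^2T)$ bits. As long as this amount of memory
is at most $T^{1/8}$, Theorem~\ref{thm:lower} shows that no predictor of the same
size improves on it by more than a factor $\bigO(\log(d\log T))$.

\section{Discussion}

For convex Lipschitz negative log-likelihoods on a bounded domain, we have shown
that linearizing all but logarithmically many observations preserves the
predictive guarantee of Bayesian inference up to one logarithmic factor. This
factor disappears for exp-concave losses, and it is nearly unavoidable in
general.

The results have several limits. They concern prediction, and we do not claim
that $\mu_t$ is close to the posterior $\pi_t$. They hold in expectation and for
sequences which do not react to the algorithm. The constants in
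\eqref{eq:parameters} were chosen to keep the proofs short, and they are far too
small for practical use. Finally, the polynomial in
Proposition~\ref{prop:implementation} comes from a general purpose sampler which
starts afresh at every round. It would be interesting to know whether a few
Langevin particles, carried from round to round, can replace it.

\section{Postponed proofs}

\subsection{Proof of Proposition~\ref{prop:implementation}}
\label{sec:proof-implementation}

Let $k=\lceil\log T\rceil+2$ and $\alpha=1/\{5T(2MR+k)\}$. We first define a
reference procedure, which uses exact samples and satisfies
\Aref{ass:estimates}$(\epsilon)$. We then couple the implementation with it.

\emph{Choice of $z_t$.} Let $H=1+2\log(2T/\alpha)$, and let $\bar X$ be the
average of $n=\lceil dH^2/\epsilon^2\rceil$ fresh samples from $\mu_t$. The law
of $\bar X$ is log-concave and $\PE\norm{\bar X-m}_{\mu_t}^2=d/n$, where
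$m=m_{\mu_t}$. By \ref{fact:tail}, the event
$\{\norm{\bar X-m}_{\mu_t}>\epsilon\}$ has conditional probability at most
$(\alpha/2T)^2$. The reference procedure sets $z_t=m$ on this event and
$z_t=\bar X$ otherwise. By the Cauchy-Schwarz inequality, the conditional bias of
$z_t$ has norm at most $(d/n)^{1/2}\alpha/(2T)\leq1/(2T)$.

\emph{Choice of $b_t$.} Take the empirical quantile of order $0.925$ of $S_t$
over $C\log(T/\alpha)$ fresh samples. By the Dvoretzky-Kiefer-Wolfowitz
inequality, the empirical distribution function is uniformly within $0.02$ of
the true one, except with probability $\alpha/T$. In that case
\Aref{ass:estimates}-(ii) holds. Otherwise, the reference procedure uses the
exact quantile of order $9/10$.

\emph{Choice of $a_t$.} If $X,X'$ are independent with law $\mu_t$, then
$\ps{u_t}{X-X'}^2/2$ has mean $\sigma_{\mu_t}(u_t)^2$. By \ref{fact:tail}, its
variance is at most $C\sigma_{\mu_t}(u_t)^4$. A median of means over
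$C\log(T/\alpha)$ pairs thus estimates $\sigma_{\mu_t}(u_t)$ within $10\%$, except
with probability $\alpha/T$. We take $a_t$ equal to $3\lambda/4$ times this
estimate. On failure, the reference procedure uses the exact value.

\emph{Rounding.} After each round, round the coefficients of the linear term and
the weights of the stored losses, keeping the weights non-negative. Choose the
precision so that the potential changes by a function $e_t$ with oscillation at
most $1/T$ on $\msk$. The measures $\mu_t$ remain log-concave, so the one-step
inequalities are unaffected. Moreover,
\begin{equation*}
\Lambda_{\mu_t}(\tg_t)-\nu(\tg_t)\leq\Lambda_{\mu_t}(\tg_t+e_t)-\nu(\tg_t+e_t)+1/T\,.
\end{equation*}
Hence the bound of Lemma~\ref{lem:telescope} increases by at most $1$, and the
regret bound of the reference procedure by at most $1/\eta$.

\emph{The implementation.} It always uses the empirical estimates above. If it is
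about to store a loss with $p_t<\alpha/T$, it stops updating and predicts from
$(\pi_0,0)$ thereafter, with $a_t=0$ in the binary case. This happens with
probability at most $\alpha$. Before that time, the weights are at most
$T/\alpha$ and the potential of $\mu_t$ is $CMT^2/\alpha$-Lipschitz. So each
rounded number takes $\bigO(L)$ bits, which proves b). By \ref{fact:sampler}, the
samples of a round can be generated at cost $\poly(d,N,L)$, with total variation
errors that sum to at most $\alpha/T$. This proves a).

The implementation and the reference procedure can thus be coupled so that they
coincide at all rounds with probability at least $1-5\alpha$. In one round, the
losses of two predictions differ by at most $2MR$ for measures on $\msk$, and by
at most $k$ for predictions of the form \eqref{eq:binary}. The expected regrets
therefore differ by at most $5\alpha T(2MR+k)=1\leq1/\eta$. This proves c). \qed

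\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

\emph{Nested discs.} Let $\theta=\pi/(16Q)$ and $\chi=(1-\cos\theta)/4$, so that
$\chi\geq1/(260Q^2)$. Let $e_1,\ldots,e_{16Q}$ be equally spaced unit vectors in
the plane. To a disc with center $o$ and radius $\varrho$, we associate the
scores
\begin{equation*}
h_i(x)=\ps{e_i}{x-o}-\varrho\cos\theta
\end{equation*}
and $16Q$ children. Child $i$ is the disc with center $o+\varrho(1-\chi)e_i$ and
radius $\varrho\chi$, and it is contained in its parent. On child $i$, we have
$h_i\geq\varrho(1-2\chi-\cos\theta)=2\varrho\chi$. On any other child,
$h_i\leq\varrho(\cos2\theta+\chi-\cos\theta)\leq-3\varrho\chi$, because
$\cos\theta-\cos2\theta\geq1-\cos\theta$.

\emph{A random sequence.} Set
\begin{equation*}
  j=\Big\lfloor\frac{\log(T/\log T)}{\log(260Q^2)}\Big\rfloor\,,\qquad
  n=\Big\lfloor\frac{2T}{jd}\Big\rfloor\,.
\end{equation*}
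For $T_0$ large enough, $j\geq c\log T/\log(2Q)$, $n\geq T^{1/3}$ and
$T\chi^j\geq\log T$. In each of the $d/2$ coordinate planes, we run $j$ stages of
$n$ rounds, starting from the unit disc.

In a stage, index the children of the current disc by
$\{1,\ldots,8Q\}\times\{0,1\}$. Draw independently and uniformly a string
$\omega\in\{0,1\}^{8Q}$, a time $t^\star\in\{1,\ldots,n\}$ and indices
$i_1,\ldots,i_n\in\{1,\ldots,8Q\}$. At a round $t\neq t^\star$ of the stage,
present the score $T\,h_{(i_t,\,\omega_{i_t})}$ with label $-1$. At round
$t=t^\star$, present $T\,h_{(i_t,\,1-\omega_{i_t})}$ with label $+1$. The next
stage takes place in the child which received the label $+1$. After the last
stage, repeat the last observation until round $T$.

Let $x\in\msk$ be the point formed by the centers of the last discs. Every
observation has margin at least $T\chi^j\geq\log T$ at $x$. So the total loss of
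$x$ is at most $1$.

\emph{Loss of the predictor in one stage.} Condition on the seed and on the
previous stages. Let $W_t$ be the state that the predictor would have at round
$t$ of the stage if all earlier rounds of the stage had label $-1$. It is the
actual state on $\{t^\star\geq t\}$, and $(W_t,\omega)$ is independent of
$(t^\star,i_t)$. Since the bits of $\omega$ are independent,
\begin{equation*}
\sum_{i=1}^{8Q}I(\omega_i;W_t)\leq I(\omega;W_t)\leq Q\log2\,.
\end{equation*}
Let $P_-$ and $P_+$ be the laws of $(W_t,i_t,\omega_{i_t})$ and
$(W_t,i_t,1-\omega_{i_t})$. Let $P_0$ be the law obtained by replacing the last
coordinate by an independent uniform bit. Then $\KL(P_\pm|P_0)\leq(\log2)/8$. By
Pinsker's inequality, the total variation distance between $P_-$ and $P_+$ is at
most $2\{(\log2)/16\}^{1/2}<1/2$. Hence these two laws have a common part of mass
at least $1/2$.

Let $q$ be the probability given to the label $+1$, as a function of the state
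and of the presented child. For $t\leq n/2$, we have $\PP(t^\star>t)\geq1/2$ and
$\PP(t^\star=t)=1/n$. Using $-\log(1-q)\geq q$, the expected loss at round $t$ is
at least
\begin{equation*}
  \frac12P_-(q)+\frac1nP_+(-\log q)
  \geq\frac12\min_{0<u\leq1}\Big\{\frac u2-\frac{\log u}n\Big\}
  =\frac{1+\log(n/2)}{2n}\geq\frac{\log n}{2n}\,.
\end{equation*}
The expected loss of the stage is therefore at least $(\log n)/6$.

Summing over the $jd/2$ stages, the regret averaged over the random sequence is
at least $jd(\log n)/12-1$. Some fixed sequence attains this bound. The lower
bounds on $j$ and $n$ complete the proof. \qed

\appendix
\section{Useful results on log-concave measures}
\label{sec:facts}

Log-concavity is preserved by affine images and by convolution. We also use the
following results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{fact:1d} \cite[Section 5]{lv07}. A real log-concave random variable
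$\zeta$ with mean $0$ and variance $1$ has a density bounded by $1$, and
$\PP(\zeta\geq0)\geq1/\rme$.
\item\label{fact:tail} \cite[Section 5]{lv07}. A log-concave random vector $X$
satisfies $\PP\{\norm{X}>u\,(\PE\norm{X}^2)^{1/2}\}\leq\rme^{1-u}$ for all
$u\geq0$.
\item\label{fact:kls} There is a universal constant $\psi\geq1$ with the
following property. If $\mu$ is a log-concave probability measure with a density
on $\rset^d$, and $\phi$ is $1$-Lipschitz for $\norm{\cdot}_\mu$ with median
$\phi_0$, then $\mu(\rme^{(\phi-\phi_0)/\psi})\leq2$.

By \cite{gromov}, one can take for $\psi$ a universal multiple of the square
root of the largest Poincar\'e constant of an isotropic log-concave measure on
$\rset^d$. That Poincar\'e constant is at most $C\log(2d)$ by \cite{klartag}, and
at most $C$ by \cite{bk}. The latter paper also reports concurrent proofs by
Bizeul, Klartag and Lehec, and by Song and Zhang.
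\item\label{fact:sampler} \cite{lv06,lv07}. Let $\msk$ be a convex set given by a
membership oracle, with $\boule(0,r)\subset\msk\subset\boule(0,R)$. Let $U$ be
convex and $G$-Lipschitz on $\msk$, and given by an evaluation oracle. Then one
can sample from the density proportional to $\rme^{-U}$ on $\msk$, within total
variation distance $\varepsilon$, with a number of oracle calls and arithmetic
operations polynomial in $d$ and $\log\{(2+GR)R/(r\varepsilon)\}$.
\end{enumerate}

Facts \ref{fact:1d} and \ref{fact:tail} imply that there is a universal constant
$C_0\geq1$ such that, for $\zeta$ as in \ref{fact:1d},
\begin{equation}\label{eq:laplace}
  u^2/400\leq\log\PE[\rme^{u\zeta}]\leq C_0u^2\qquad\text{for all }|u|\leq1/2\,.
\end{equation}
The upper bound follows from $\rme^x\leq1+x+x^2\rme^{|x|}/2$ and \ref{fact:tail}.
For the lower bound, \ref{fact:1d} gives $\PP(\pm\zeta\geq1/4)\geq1/10$. Since
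$\rme^x\geq1+x+\max(x,0)^2/2$, we obtain
$\PE[\rme^{u\zeta}]\geq1+u^2/320\geq\rme^{u^2/400}$.

\end{document}
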